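# Better Lipschitz Constants for zs-POSGs are NEXP-Hard to Find

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heuristic search value iteration (HSVI) for zero-sum partially observable stochastic games (zs-POSGs) carries value bounds from one occupancy state to another using a Lipschitz constant $\lambda_\tau$ that ignores the game's dynamics. Delage, Buffet and Dibangoye, who introduced this method, proposed to look for better constants. We show that this is NEXP-hard, whereas solving the game exactly takes only exponential time. Our results concern undiscounted games given by explicit tables, with the horizon in unary. For any fixed small $\eta>0$, it is NEXP-hard to tell games in which the constant $\eta\lambda_\tau$ is valid from games in which no constant below $(1-\eta)\lambda_\tau$ is. We also obtain an exact approximation threshold. For each integer $k\ge2$, the largest change of value over distance $2/k$ can be approximated within a factor $k$ in exponential time, and within no smaller constant factor unless EXP = NEXP. Over reachable occupancy states, hardness persists for a single cone centered where HSVI is initialized. Finally, we give games on which HSVI, run with the true Lipschitz constant of the value function, finds the right value and returns an almost maximally exploitable strategy.

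## 1 Introduction

Two-player zero-sum partially observable stochastic games (zs-POSGs) are compact models of sequential competition under private information. With a finite horizon, they can be unfolded into trees of exponential size, and then solved by linear programming [13] or regret minimization [20].

Dynamic programming and heuristic search try to avoid this unfolding by generalizing from the situations they have visited, as HSVI does for POMDPs [17] and one-sided games [11]. In general zs-POSGs, a situation is an *occupancy state*, that is, a distribution over joint histories. Wiggers et al. [19] showed that the optimal value function $V^*$ is concave in one player's marginal and convex in the other's. Delage, Buffet and Dibangoye [6] added a Lipschitz property and obtained a convergent HSVI, which was developed further in [7].

The Lipschitz constant determines how far each stored solution generalizes. The one in [6] depends only on the reward range, the horizon and the discount factor. So does the constant in the more recent error bound of Escudie et al. [9, Thm. 7]. The authors of [6] list better constants, possibly found by an incremental search, as future work. Fehr et al. [10] had used such a search, and also constants local to each stored point, for POMDPs with belief-dependent rewards.

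We know of no complexity result on this question. The closest work concerns other quantities. Lipschitz constants of neural networks are hard to compute and to approximate [18, 12]. Dughmi [8] and Bhaskar et al. [4] proved that optimal signaling in one-shot Bayesian zero-sum games is hard, and we borrow from [8] the idea of a belief that encodes a combinatorial witness while a player punishes concentrated beliefs. Cooperative planning is NEXP-complete [3], but that hardness does not carry over to solving zs-POSGs, which takes exponential time.

We determine how far the constant can be improved, in the worst case, within exponential time. First, we show that this budget suffices to truncate the Lipschitz bound at the span of $V^*$, and that it yields no further constant-factor gain unless EXP = NEXP (Secs. 3.1 and 3.2). Second, we show that the slope of a single cone is just as hard to improve over reachable occupancy states (Sec. 3.3). Both results rest on the games built in Sec. 4. Third, we show that the best constant of $V^*$, even when it is given, can destroy the guarantee on the strategy that HSVI returns (Sec. 5).

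## 2 Background

### 2.1 zs-POSGs and Occupancy States

A zs-POSG has finite sets of states, actions and private observations, a transition and observation kernel, a reward function with extreme values $r_{\min}$ and $r_{\max}$, an initial belief and a horizon $H$. Player 1 (she) maximizes the expected sum of the rewards at steps $0,\dots,H-1$. Player 2 (he) minimizes it.

*Note:* There is no discounting. Games are given by rational tables, $H$ is in unary, and "exponential time" means $2^{\mathrm{poly}}$ in the input size.

Let $\boldsymbol\Theta_\tau$ be the set of joint action-observation histories $(\theta^1,\theta^2)$ of length $\tau$ that have positive probability under some strategy profile. Each of them determines a belief over states. An *occupancy state* (OS) is an element $\sigma$ of $\mathcal O_\tau=\Delta(\boldsymbol\Theta_\tau)$. It is *reachable* if some strategy profile induces it.

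We write $V^*_\tau(\sigma)$ for the value of the subgame in which a joint history is drawn from $\sigma$, each player learns their own part, and steps $\tau,\dots,H-1$ are played. A *plan* is a pure continuation strategy from a given private history.

Factor $\sigma=\sigma^{m,1}\sigma^{c,1}$ into the marginal of $\theta^1$ and the conditional distribution of $\theta^2$ given $\theta^1$. Let $\nu_{[\sigma^{c,1},\beta^2]}(\theta^1)$ be Player 1's best-response value in $\theta^1$ against the continuation strategy $\beta^2$. By [19, Thm. 2],

$$V^*_\tau(\sigma)=\min_{\beta^2}\ \sigma^{m,1}\cdot\nu_{[\sigma^{c,1},\beta^2]}. \tag{1}$$

Hence $V^*_\tau$ is concave in $\sigma^{m,1}$ for fixed $\sigma^{c,1}$. Symmetrically, it is convex in $\sigma^{m,2}$ for fixed $\sigma^{c,2}$.

### 2.2 Lipschitz Constants in HSVI's Bounds

All distances are in 1-norm. We use the following standard fact several times.

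**Fact 1.** A linear function on a probability simplex whose coefficients lie in an interval of length $I$ is $I/2$-Lipschitz. So are maxima, minima and max-minima of such functions.

Two constants are of interest:

- $L_\tau$ is the smallest Lipschitz constant of $V^*_\tau$ on $\mathcal O_\tau$.
- $\Lambda_\tau$ is the smallest constant for which every $\nu_{[\sigma^{c,1},\beta^2]}(\theta^1)$ at depth $\tau$ is Lipschitz in $\sigma^{c,1}(\cdot\mid\theta^1)$.

Both are bounded in [6, Thm. 2 and App. C.1] by

$$\lambda_\tau=\tfrac12(H-\tau)(r_{\max}-r_{\min}).$$

HSVI's upper bound $\overline V_\tau$ is a minimum of *cones*, one per stored tuple $\langle\tilde\sigma^{c,1},\overline\nu\rangle$:

$$\sigma\ \mapsto\ \sigma^{m,1}\cdot\overline\nu+\lambda_\tau\,\|\sigma-\sigma^{m,1}\tilde\sigma^{c,1}\|_1. \tag{2}$$

The lower bound is symmetric, and our results transfer to it by exchanging the players.

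Call $\lambda'$ a *valid slope* at depth $\tau$ if
$$V^*_\tau(\sigma)-V^*_\tau(\tilde\sigma)\le\lambda'\|\sigma-\tilde\sigma\|_1$$
for all reachable $\sigma,\tilde\sigma$ with $\sigma^{m,1}=\tilde\sigma^{m,1}$. This is the least one must ask of a replacement for $\lambda_\tau$ in (2). Otherwise, a cone that is exact at $\tilde\sigma$ falls below $V^*_\tau$ at $\sigma$. Both $L_\tau$ and, by (1), $\Lambda_\tau$ are valid slopes.

A Lipschitz constant might be large only at scales too small to matter to an approximate solver. We therefore study the whole *modulus of continuity*, together with the *span*:

$$\omega_\tau(d)=\max_{\|\sigma-\tilde\sigma\|_1\le d}\big[V^*_\tau(\sigma)-V^*_\tau(\tilde\sigma)\big],\qquad D_\tau=\omega_\tau(2)=\max V^*_\tau-\min V^*_\tau .$$

## 3 Limits on Improving the Lipschitz Bound

### 3.1 What Exponential Time Provides

Concavity and convexity make the span computable in exponential time, which improves on the Lipschitz bound at large distances.

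**Proposition 1** (Proof in App. A).

1. *For all $d\in[0,2]$, $\omega_\tau(d)\le\min\{\lambda_\tau d,D_\tau\}$. For all integers $k\geq1$, $\omega_\tau(2/k)\ge D_\tau/k$. In particular, $L_\tau\ge D_\tau/2$.*
2. *$D_\tau$ can be computed exactly in exponential time.*
3. *Given rationals $d$ and $v>v'$, distinguishing $\omega_\tau(d)\ge v$ from $\omega_\tau(d)\le v'$ is in NEXP.*

Item 1 leaves two extremes open. The value may cross its whole span at the maximal slope $\lambda_\tau$, or it may never exceed the minimal slope $D_\tau/2$.

### 3.2 Global Constants

Our main result is that these two extremes are NEXP-hard to tell apart. Fix a NEXP-complete language $\mathcal L$ for the rest of the paper.

**Theorem 1** (Proof in App. C). *Fix rationals $\alpha,\eta\in(0,1)$. A polynomial-time algorithm maps each word $x$ to a zs-POSG and a depth $\tau$ such that $(1-\eta)\alpha\lambda_\tau\le D_\tau/2\le\alpha\lambda_\tau$ and the following hold.*

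- ***(Steep)*** *If $x\in\mathcal L$, then for every $d\in[0,2]$,*
$$\omega_\tau(d)\ge(1-\eta)\min\{\lambda_\tau d,D_\tau\}.$$
*This is witnessed by two reachable OSs with the same marginal for Player 1.*
- ***(Flat)*** *If $x\notin\mathcal L$, then $L_{\tau'}\le D_\tau/2$ and $\Lambda_{\tau'}\le D_\tau/2$ at every depth $\tau'$.*

*Rewards are in $\{0,1\}$. Player 2 has two actions and observes nothing. Player 1 has a constant number of actions and three observations.*

**Corollary 1** (Proof in App. C). *Assume EXP ≠ NEXP.*

1. *Let $\eta\in(0,1/2)$. Any exponential-time algorithm that always returns a valid slope returns at least $(1-\eta)\lambda_\tau$ on some input with $\max\{L_\tau,\Lambda_\tau\}\le\eta\lambda_\tau$.*
2. *For each integer $k\ge2$, $\omega_\tau(2/k)$ can be approximated in exponential time within a factor $k$, and within no smaller constant factor.*

The algorithms in item 1 may solve exponentially many subgames exactly, at OSs of their choice. Moreover, the steep behavior that they miss is not microscopic. It extends over a constant distance and changes the value by a constant fraction of the largest possible return.

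### 3.3 The Slope of a Single Cone

In Theorem 1, the steep region is itself hard to locate. One might therefore give each tuple its own slope, which has to be right only for the cone centered at a known OS.

This is hard too, even at the conditional term that [6] stores at initialization. Let $\sigma^\circ_\tau$ be the OS induced by a uniformly random Player 2 and any fixed strategy of Player 1.

**Theorem 2** (Proof in App. D). *For every $\eta\in(0,1)$ there are a constant $d_0>0$ and a polynomial-time algorithm that maps each word $x$ to a zs-POSG and a depth $\tau$ such that the following hold.*

- *If $x\in\mathcal L$, some reachable $\sigma$, with the same marginal for Player 1 as $\sigma^\circ_\tau$, satisfies*
$$\|\sigma-\sigma^\circ_\tau\|_1=d_0\quad\text{and}\quad V^*_\tau(\sigma)-V^*_\tau(\sigma^\circ_\tau)\ge(1-\eta)\lambda_\tau d_0 .$$
- *If $x\notin\mathcal L$, then $V^*_\tau$ is $\eta\lambda_\tau$-Lipschitz on the reachable OSs.*

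The second case is narrower than in Theorem 1. It concerns only $V^*$, at depth $\tau$, on reachable OSs.

## 4 Building the Hard Games

The games give Player 1 two ways to win a prize. The *plain* way is safe, and it succeeds when Player 2's history lies in a small set known to her. The *bold* way is risky, and it succeeds when Player 2's histories fit one labeling of a constraint system.

If the system is satisfiable, there is an OS that fits a labeling and is also spread out. Player 1 must then play boldly, and her risk makes $V^*$ steep. If the system is far from satisfiable, each labeling fits only a small set of histories. Plain play then dominates bold play, so the risk never affects $V^*$.

### 4.1 Constraint Systems

We use the standard label cover form of the PCP theorem for NEXP.

**Lemma 1** (from [1, 2, 16]; derivation in App. B). *For every $s>0$ there are a constant $m$, a constant-size set $B=\{0,1\}^{k}$ and a polynomial-time algorithm with the following property. It maps $x$ to a circuit that computes, from $u\in\{0,1\}^\ell$, strings $v_1(u),\dots,v_m(u)\in\{0,1\}^\ell$ and a set $C(u)\subseteq B^m$. For a labeling $y:\{0,1\}^\ell\to B$, let*
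$$\mathrm{agr}_y(u)=\max_{c\in C(u)}\tfrac1m\big|\{j: y(v_j(u))=c_j\}\big|,$$
*with value $0$ if $C(u)$ is empty. If $x\in\mathcal L$, some $y$ has $\mathrm{agr}_y\equiv1$. If $x\notin\mathcal L$, every $y$ has $\mathbb E_u[\mathrm{agr}_y(u)]\le s$ for uniform $u$.*

We write $c_y(u)=(y(v_j(u)))_{j\le m}$. Thus $\mathrm{agr}_y(u)=1$ means that $c_y(u)\in C(u)$.

### 4.2 Quizzes

Fix an integer $K\ge2$ and let $\kappa=1/K$. A *quiz* is the following one-shot game.

1. Player 2 knows a *type* $t\in\{0,1\}^n$ and picks a *claim* $\chi$, a bit string of constant (possibly zero) length. Player 1 picks a *mode*, plain or bold. Neither sees the other's choice.
2. A hidden *test* is drawn from a constant-size set, with rational probabilities that depend on the mode.
3. The type and the test determine a template in $\{0,1,*\}^{n'}$. Player 1 sees it with each $*$ replaced by a fresh fair bit. She gives an answer from a constant-size set.
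4. The type, claim, test and answer determine whether she wins. In bold mode, a win is then cancelled with probability $\kappa$.

A quiz is described by one Boolean circuit that computes, from $(t,\chi)$, all templates and the winning bits of all test-answer pairs. Short templates are padded with zeros.

Plain play relies on a variant of a classical distinguishing test [14]. In a *lineup* for a string $w$, Player 1 sees $K$ strings. One of them, at a uniformly random position, is $w$. The others are independent uniform strings of the same length. She wins if she names the position of $w$.

**Lemma 2** (Proof in App. B). *If $w$ is uniform, every rule wins the lineup with probability at most $\kappa$. If $G$ is a set of strings of density at most $\kappa^2$, some deterministic rule wins with probability at least $1-\kappa$ for each $w\in G$, and at least $\kappa/2$ for each $w\notin G$.*

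A game with polynomially many states cannot store a type. We make Player 2 remember it, and we check him with fingerprints, following Lipton [15].

**Lemma 3** (Proof in App. B). *From a quiz, one can build in polynomial time two reward-free blocks of steps of a zs-POSG. In them, Player 2 has two actions and observes nothing, while Player 1 has a constant number of actions and three observations.*

- *In the* declaration*, Player 2's $n$ actions spell $t$. Player 1 observes nothing, and her actions have no effect.*
- *The* audit *starts later, with a mode recorded in the state. It lasts $N_0$ steps and ends with a winner recorded in the state.*

*Suppose that nothing is observed before the audit. Then the following hold, conditionally on any joint history up to its start.*

1. *For each claim, Player 2 has one* honest *action sequence, against which the audit is exactly the quiz.*
2. *Against any other sequence, whatever Player 1 does, she wins with probability at least $1-\kappa$ in plain mode, and with probability in $[(1-\kappa)^2,1-\kappa]$ in bold mode.*

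### 4.3 The Game for Theorem 1

Take $\kappa\le\eta/4$ and apply Lemma 1 with $s=\kappa^3/2$. The quiz has types $t=(u,c)\in\{0,1\}^\ell\times B^m$ and no claim.

- In plain mode, Player 1 faces a lineup for $u$.
- In bold mode, she sees $v_j(u)$ for a hidden uniform $j$. She wins if $c\in C(u)$ and she answers $c_j$.

Choose a polynomially bounded integer $N\ge N_0/\kappa$ such that $N_2=\alpha N$ is an integer, and let $N_1=N-N_2$. The game has four phases. Nothing is observed outside Phase 3, and all rewards not mentioned are $0$.

1. **Declaration.** Player 2's first two actions encode a status: *normal*, *trap* or *concede*. He then spells a type.
2. **Toll** ($N_1$ steps). At each step Player 1 *holds* or *releases*. The reward is $0$ if she holds and the status is trap, and $1$ otherwise. The mode is bold if she holds at every step, and plain otherwise.
3. **Audit** ($N_0$ steps).
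4. **Prize** ($N_2$ steps). The reward is $1$ per step if the status is concede, or if it is normal and Player 1 won the audit.

The depth $\tau$ is the start of Phase 2.

### 4.4 The Game for Theorem 2

Here the witness must be a small subset of histories to remove from the uniform distribution. Take $\alpha=2^{-a}\le\eta/4$, with $a$ an integer, and set

$$Z=1+2\alpha,\qquad\kappa=\alpha^2,\qquad\zeta=\frac{\alpha\kappa}{2},\qquad\mu=\frac{\kappa^2\zeta^2}{8},\qquad s=\frac{\kappa^2\mu\zeta}{4}.$$

Apply Lemma 1 with this $s$. A type $t$ consists of $u$ and of one block of $a$ bits for each $c\in B^m$. The patterns $c$ whose block is all zero form the *forbidden set* $F$. For uniform $t$, each pattern is therefore forbidden with probability $\alpha$, independently of the others and of $u$.

A claim is a list of sets $S_1,\dots,S_m\subseteq B$. In bold mode, a hidden $j$ is drawn uniformly, and one of three tests is used.

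| Test | Probability | Player 1 sees | She answers | She wins if |
|---|---|---|---|---|
| (a) | $1/Z$ | $(0,u)$ | $c\in B^m$ | $c\in C(u)$ and $c\notin F$ |
| (b) | $\alpha/Z$ | $(0,u)$ | $c\in B^m$ | $c\in C(u)$ and $c_j\notin S_j$ |
| (c) | $\alpha/Z$ | $(1,v_j(u))$ | $b\in B$ | $b\in S_j$ |

In plain mode, she wins outright with probability $1/Z$, faces a lineup for $t$ with probability $\alpha/Z$, and loses otherwise.

The game consists of the declaration, one step in which Player 1 picks the mode, the audit, and $N=N_0/\alpha+1/\alpha$ prize steps. Each prize step pays $1$ if she won the audit, and all other rewards are $0$. Nothing is observed outside the audit. The depth $\tau$ is the end of the declaration.

## 5 HSVI with the True Constant

Suppose now that $L_\tau$ is given. Each of HSVI's tuples carries a strategy, and the cone must also bound what that strategy concedes at other OSs. The constant $\Lambda_\tau$ ensures this, but $L_\tau$ does not. The resulting failure is a form of the unsafety known from subgame re-solving [5, 7].

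**Proposition 2** (Proof in App. E). *For all $k\ge2$ and $H\ge3$ there is a zs-POSG with rewards in $[-1/k,1]$ and $V^*_\tau\equiv0$ at every depth, with the following property. Run Algorithm 1 of [6], with vectors stored for all histories, tolerance $\epsilon\in(0,1/4)$ and radius $\rho\le1$, and with every $\lambda_\tau$ replaced by the same $\lambda'\in[0,\epsilon/8]$. However ties are broken, it stops after one trajectory with correct value bounds. Yet its strategy for Player 2 concedes at least $(H-2)(1-1/k)^2$ to a best response.*

Every such $\lambda'$ is a Lipschitz constant of $V^*$ in this game, and no strategy can concede more than $H$. The guarantees of [6], which use $\lambda_\tau$, are not affected.

## 6 Discussion

The Lipschitz bound of [6] uses almost nothing about the game. Once truncated at the span of $V^*$, it is nevertheless the best bound that exponential time can guarantee in the worst case, unless EXP = NEXP. Estimating the modulus of continuity of a zero-sum game is NEXP-complete in the gap sense, like planning for a cooperative team [3].

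These results leave room for better constants on particular games, such as games with sparse rewards. They also leave open a different use of guessed constants. One can run HSVI with an uncertified slope, and then check the two returned strategies by exact best responses, a check that takes exponential time. Proposition 2 shows that such a check cannot be replaced by evidence that the value bounds are correct.

Our games have polynomially many states. It remains open whether the same thresholds hold when the number of states is fixed.

## A What Exponential Time Provides

**Proof of Proposition 1.** *Item 1.* The upper bound follows from $L_\tau\le\lambda_\tau$ and the definition of $D_\tau$. For the lower bound, cut the segment from a minimizer of $V^*_\tau$ to a maximizer into $k$ equal pieces. Each has length at most $2/k$, and the value rises by at least $D_\tau/k$ on one of them.

*Item 2.* By convexity in $\sigma^{m,2}$, the maximum of $V^*_\tau$ is attained at an OS in which Player 2 has a single history $\theta^2$. Fix $\theta^2$. Maximizing over such OSs means maximizing over a distribution of $\theta^1$ and a continuation strategy of Player 1, and then minimizing over Player 2's strategies.

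This is the value of the game in which Player 1 first privately picks $\theta^1$ with $(\theta^1,\theta^2)\in\boldsymbol\Theta_\tau$, and the subgame is then played. That game has perfect recall and exponential size, so the sequence-form linear program [13] solves it in exponential time. There are exponentially many $\theta^2$ to try. The minimum of $V^*_\tau$ is computed symmetrically.

*Item 3.* Choose a rational $e>0$ of polynomial bit size with $4\lambda_\tau e<v-v'$. Every OS is within $e$ of an OS whose entries have polynomially many bits. Guess two such OSs at distance at most $d+2e$, and compute their values by linear programming. Accept if the values differ by at least $v-2\lambda_\tau e$.

If $\omega_\tau(d)\ge v$, rounding a maximizing pair gives an accepted guess. If $\omega_\tau(d)\le v'$, the values at any guessed pair differ by at most $v'+2\lambda_\tau e$, so no guess is accepted. ∎

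## B Building the Hard Games

**Proof of Lemma 1.** We use two published theorems.

- *PCP theorem for NEXP* [1, 2]. The language $\mathcal L$ has a polynomial-time randomized verifier that reads a constant number $q$ of bits, chosen non-adaptively, of an exponentially long proof. If $x\in\mathcal L$, some proof is always accepted. Otherwise, every proof is accepted with probability at most $1/2$.
- *Parallel repetition* [16]. If a two-prover one-round game has value at most $v<1$, its $k$-fold parallel repetition has value at most $\bar v^{\,k}$. Here $\bar v<1$ depends only on $v$ and on the sizes of the answer sets.

Consider the following two-prover game. The first prover receives the verifier's random string and must return $q$ bits that make it accept. The second receives one of the $q$ queried positions, chosen uniformly, and must return the same bit as the first prover for that query.

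If $x\in\mathcal L$, the value is $1$. Otherwise, view the second prover's strategy as a proof. For at least half of the random strings, every accepting answer disagrees with that proof on some query. The value is thus at most $1-1/(2q)$.

Repeat the game a constant number $k$ of times, so that the latter value drops to at most $s$. Let $u$ list the $k$ random strings, and let $j$ range over the $m=q^k$ choices of one query per repetition. Let $v_j(u)$ list the corresponding positions. Each choice of $k$ accepting answers prescribes a reply $c_j\in\{0,1\}^k$ for every $j$, and $C(u)$ is the set of these patterns. Pad $u$ with unused random bits and $v_j(u)$ with zeros to a common length.

Then $\mathbb E_u[\mathrm{agr}_y(u)]$ is the winning probability when the second prover uses $y$ and the first responds optimally. ∎

**Proof of Lemma 2.** If $w$ is uniform, the displayed strings are independent of the position of $w$, which gives the first claim.

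For the second, name the first position that shows a string of $G$, or position 1 if there is none. With probability at least $1-K\kappa^2=1-\kappa$, no decoy lies in $G$. On this event, the rule wins if $w\in G$. It also wins if $w\notin G$ and $w$ is at position 1. The latter case has probability at least $\kappa(1-\kappa)\ge\kappa/2$. ∎

**Proof of Lemma 3.** Let the circuit have $g$ gates of fan-in at most 2, and $W$ wires, the first $n$ of which carry $t$. Take a prime $p\in[W/\kappa,2W/\kappa]$. The initial state contains a uniform hidden $\xi\in\mathbb F_p$. The *fingerprint* of a bit string $w$ is $\varphi(w)=\sum_i w_i\xi^{i-1}$. The state contains the current time, so fingerprints can be computed one bit at a time.

The declaration stores $\varphi(t)$. The audit first draws the test and keeps it hidden. Player 2 then spells $g+n'+1$ words of length $W$, which are used as follows.

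- The first $n$ bits of the first word must have fingerprint $\varphi(t)$. Each later word must have the same fingerprint as the first word.
- For $i\le g$, the wires of gate $i$ in word $i$ must be consistent with that gate.
- From word $g+i$, for $i\le n'$, the state records the $i$-th symbol of the drawn test's template. At the end of that word, Player 1 observes this symbol, with $*$ replaced by a fair bit. At all other times she observes a blank, so the timing reveals nothing about the test.
- Player 1 answers just before the last word. The winning bit for the test and her answer is read from that word.

Player 1 wins if some check has failed or the winning bit is 1. In bold mode, her win is then cancelled with probability $\kappa$.

The state holds the time, four elements of $\mathbb F_p$ and a constant number of bits. The construction therefore has polynomial size. Since nothing is observed before the audit, $\xi$ is uniform given any joint history up to its start.

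The honest sequence for $\chi$ repeats the true wire values on input $(t,\chi)$. It passes all checks and reproduces the quiz.

Consider any other sequence. Suppose that its first word does not begin with $t$, or that some word differs from the first. Then one of the checks passes only if $\xi$ is a root of a fixed nonzero polynomial of degree less than $W$. This has probability at most $\kappa$. In the remaining case, all words equal one word that begins with $t$ and violates some gate, so a check fails surely.

In both cases, some check fails with probability at least $1-\kappa$, regardless of Player 1's actions. Item 2 follows. ∎

## C Global Constants

**Proof of Theorem 1.** Consider the game of Sec. 4.3.

*The span.* From depth $\tau$, Player 1 secures $N_1$ by releasing, and no return exceeds $N$. An OS concentrated on the trap status has value $N_1$. One concentrated on the concede status has value $N$. Hence $D_\tau=N_2=\alpha N$.

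Moreover, $2\lambda_\tau=N+N_0$ and $N_0\le\kappa N$, so

$$(1-\kappa)\lambda_\tau\le N/2\le\lambda_\tau. \tag{3}$$

This gives the stated bounds on $D_\tau/2$.

*The steep case.* Let $\mathrm{agr}_y\equiv1$. For $p\in[0,1]$, define $\sigma_p$ as follows. Player 1 has one fixed history. The type is $(u,c_y(u))$ with $u$ uniform. Independently, the status is trap with probability $p$ and normal otherwise. These OSs are reachable and share Player 1's marginal, and $\|\sigma_p-\sigma_0\|_1=2p$.

At $\sigma_0$, let Player 1 hold throughout and answer according to $y$. By Lemma 3, she wins the audit with probability at least $(1-\kappa)^2$ against every action sequence. Thus
$$V^*_\tau(\sigma_0)\ge N_1+(1-2\kappa)N_2 .$$

At $\sigma_\alpha$, let Player 2 be honest. A plan that holds throughout earns nothing under the trap status, so it earns at most $(1-\alpha)N=N_1$ on average. Any other plan faces a lineup for a uniform $u$, and earns at most $N_1+\kappa N_2$ by Lemma 2. Therefore
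$$V^*_\tau(\sigma_0)-V^*_\tau(\sigma_\alpha)\ge(1-3\kappa)N_2 .$$

Since Player 1 has a single history, only $\sigma^{m,2}$ varies with $p$, so $V^*_\tau(\sigma_p)$ is convex in $p$. For $p\le\alpha$, this yields
$$V^*_\tau(\sigma_0)-V^*_\tau(\sigma_p)\ge\frac p\alpha(1-3\kappa)N_2=(1-3\kappa)\,pN .$$

Take $p=\min\{d/2,\alpha\}$. By (3), the right-hand side is at least $(1-4\kappa)\min\{\lambda_\tau d,D_\tau\}$, and $4\kappa\le\eta$.

*The flat case.* Let $x\notin\mathcal L$. From the start of Phase 3 on, all remaining returns lie in $[0,N_2]$, so Fact 1 gives both bounds.

Now let $\tau'$ be an earlier depth, so that at least one toll step remains. Call a plan of Player 1 *cautious* if it releases at every remaining toll step.

> **Claim.** From any history $\theta^1$ at depth $\tau'$, each plan is weakly dominated by a cautious plan, simultaneously against all complete action sequences of Player 2.

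Releasing earns the maximal toll reward under every status. The audit affects the prize only under the normal status. It thus suffices to find a cautious plan that wins the audit at least as often against every sequence.

If the given plan leads to plain mode, keep its answers and release at every remaining step. The audit is unchanged.

If it leads to bold mode, its answers define a labeling $y$. (An answer outside $B$ can be replaced by any label, which only helps the plan against honest sequences.) Let
$$G=\{u:\mathrm{agr}_y(u)>\kappa/2\}.$$
By Markov's inequality, $G$ has density at most $2s/\kappa=\kappa^2$. Take the cautious plan that uses the lineup rule of Lemma 2 for $G$.

Against an honest sequence with type $(u,c)$, the bold plan wins with probability at most $(1-\kappa)\,\mathrm{agr}_y(u)$. Lemmas 2 and 3 then give the following winning probabilities.

| Player 2's sequence | Bold plan | Cautious plan |
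|---|---|---|
| honest, $u\in G$ | $\le1-\kappa$ | $\ge1-\kappa$ |
| honest, $u\notin G$ | $\le\kappa/2$ | $\ge\kappa/2$ |
| not honest | $\le1-\kappa$ | $\ge1-\kappa$ |

This proves the claim.

The replacement depends only on $\theta^1$ and on the plan. Restricting Player 1 to cautious plans therefore changes neither $V^*_{\tau'}(\sigma)$, for any $\sigma\in\mathcal O_{\tau'}$, nor any best-response vector $\nu$.

Under this restriction, every return lies in $[R,R+N_2]$, where $R$ is the number of remaining toll steps. For fixed strategies, the expected return is linear in $\sigma$. Given $\theta^1$, it is linear in $\sigma^{c,1}(\cdot\mid\theta^1)$. Fact 1 gives $L_{\tau'},\Lambda_{\tau'}\le N_2/2=D_\tau/2$. ∎

**Proof of Corollary 1.** *Item 1.* We may decrease $\eta$ to make it rational. Apply Theorem 1 with $\alpha=\eta$. In the steep case, every valid slope is at least $(1-\eta)\lambda_\tau$. In the flat case, $\max\{L_\tau,\Lambda_\tau\}\le\eta\lambda_\tau$. An algorithm that returned less than $(1-\eta)\lambda_\tau$ on all flat instances would thus decide $\mathcal L$ in exponential time.

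*Item 2.* By Proposition 1, $\omega_\tau(2/k)\le D_\tau\le k\,\omega_\tau(2/k)$, and $D_\tau$ is computable in exponential time.

Conversely, apply Theorem 1 with $\alpha=1/k$, so that $D_\tau\le\lambda_\tau\cdot2/k$. Then $\omega_\tau(2/k)\ge(1-\eta)D_\tau$ in the steep case, and $\omega_\tau(2/k)\le D_\tau/k$ in the flat case. Any approximation factor below $(1-\eta)k$ separates the two cases, and $\eta$ is arbitrarily small. ∎

## D The Slope of a Single Cone

**Proof of Theorem 2.** Consider the game of Sec. 4.4, and let $d_0=2\alpha$. We have $2\lambda_\tau=N+N_0+1=(1+\alpha)N$. Also $\alpha Z\le1$, which gives

$$1-\kappa\ge(1+\alpha)/Z. \tag{4}$$

At a reachable OS of depth $\tau$, Player 1's history is independent of $t$ and of the state. It can serve only as private randomness. Hence

$$V^*_\tau(\sigma)=N\max_\pi\sum_t\sigma^{m,2}(t)\,g_t(\pi). \tag{5}$$

Here $\pi$ ranges over mixtures of Player 1's plans, and $g_t(\pi)$ is her smallest winning probability over the action sequences of type $t$.

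*The case $x\in\mathcal L$.* Let $\mathrm{agr}_y\equiv1$, and let $\sigma$ be $\sigma^\circ_\tau$ conditioned on $c_y(u)\notin F$. The removed event has probability $\alpha$, so $\|\sigma-\sigma^\circ_\tau\|_1=d_0$. The OS $\sigma$ is reachable and has the same marginal for Player 1.

At $\sigma$, let her play boldly, answering $c_y(u)$ to $(0,u)$ and $y(v)$ to $(1,v)$. Against an honest sequence she always passes test (a). For each claim and each $j$, she passes exactly one of (b) and (c). Her winning probability is thus $(1-\kappa)(1+\alpha)/Z$. By Lemma 3 and (4), it is at least as large against other sequences.

At $\sigma^\circ_\tau$, let Player 2 be honest and claim empty sets. A bold plan passes (a) with probability at most $1-\alpha$, because $F$ is independent of $u$. It never passes (c). It therefore wins with probability at most $1/Z$. A plain plan wins with probability at most $(1+\alpha\kappa)/Z$, by Lemma 2.

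Consequently,
$$V^*_\tau(\sigma)-V^*_\tau(\sigma^\circ_\tau)\ \ge\ N\Big(\frac\alpha Z-\kappa\Big)\ \ge\ N\alpha(1-3\alpha)\ \ge\ (1-4\alpha)\lambda_\tau d_0 ,$$
and $4\alpha\le\eta$.

*The case $x\notin\mathcal L$.* Suppose first that $\pi$ uses only plain mode. Against an honest sequence, its winning probability does not depend on the claim and lies in $[1/Z,(1+\alpha)/Z]$. By Lemma 3 and (4), no other sequence does better for Player 2. So this probability is $g_t(\pi)$.

If the maximum in (5) can be restricted to such $\pi$, Fact 1 gives the Lipschitz constant $N\alpha/(2Z)\le\eta\lambda_\tau$, since taking marginals does not increase distances.

To justify the restriction, fix a mixture of bold plans. We construct one plain plan and, for each type, one claim such that the plain plan wins at least as often as the mixture against that honest sequence. Replacing the bold part of any $\pi$ by the corresponding plain plan then decreases no $g_t(\pi)$.

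Let $P_u$ be the distribution of the mixture's answer to $(0,u)$. Its answers to the questions $(1,v)$ define a random labeling $y$. Put $\bar a(u)=\mathbb E_y[\mathrm{agr}_y(u)]$, so that $\mathbb E_u[\bar a(u)]\le s$.

Call $c\in C(u)$ *heavy* if $P_u(c)\ge\mu$, and *light* otherwise. There are at most $1/\mu$ heavy patterns. Let $l(u)$ be the total $P_u$-mass of the light patterns, and let $X(t)$ be the mass of the light patterns that lie in $F$.

Consider the claim $S_j=\{c_j: c\text{ heavy}\}$. Against it, the three tests are passed with the following probabilities.

- Test (a): at most $1-X(t)$.
- Test (b): at most $l(u)$, because heavy patterns and patterns outside $C(u)$ fail.
- Test (c): at most $\bar a(u)/\mu$, by a union bound over the heavy patterns.

The mixture therefore wins with probability at most
$$\frac1Z\Big(1+\big[\alpha\,l(u)-X(t)\big]+\frac{\bar a(u)}\mu\Big). \tag{6}$$

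Let $G$ be the set of types with $\alpha\,l(u)-X(t)>\zeta/2$ or $\bar a(u)>\mu\zeta/2$. For uniform $t$ and given $u$, the variable $X(t)$ has mean $\alpha\,l(u)$. Its variance is at most $\sum_{c\text{ light}}P_u(c)^2\le\mu$. By the inequalities of Chebyshev and Markov, the density of $G$ is at most
$$\frac{4\mu}{\zeta^2}+\frac{2s}{\mu\zeta}=\kappa^2 .$$

Take the plain plan that uses the lineup rule of Lemma 2 for $G$.

- If $t\notin G$, use the claim above. By (6), the mixture wins with probability at most $(1+\zeta)/Z$. The plain plan wins with probability at least $(1+\alpha\kappa/2)/Z$, which is the same number.
- If $t\in G$, use empty sets as the claim. The mixture wins with probability at most $(1-\kappa)(1+\alpha)/Z$. The plain plan wins with probability at least $(1+\alpha(1-\kappa))/Z$, which is larger. ∎

## E HSVI with the True Constant

We recall the parts of [6, Algorithm 1] that are needed, with the common slope $\lambda'$. The lower-bound side is symmetric.

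- *Action-value bounds.* Besides $\overline V_\tau$, the algorithm keeps a bound $\overline W_\tau(\sigma,\beta^1)$. Each of its tuples holds a decision rule and a continuation strategy of Player 2, and a cone at depth $\tau+1$. A tuple is worth the exact immediate reward plus the value of its cone at the next OS.
- *Initialization.* Each bound starts with one tuple, built from uniform play by Player 2 and Player 1's best-response values against it.
- *Trajectories.* A trajectory continues while $\overline V_\tau-\underline V_\tau>\epsilon-2\rho\lambda'\tau$ at the current OS. At depths below $H-1$, Player 1 maximizes $\overline W_\tau$ and Player 2 minimizes $\underline W_\tau$.
- *Updates.* Each expanded OS is updated on the way back. The update computes Player 2's best mixture of the tuples of $\overline W_\tau$, and the vector of that mixture. These are added to $\overline V_\tau$ and, together with Player 2's preceding decision rule, to $\overline W_{\tau-1}$.
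- *Output.* The algorithm stops when the gap at depth 0 is at most $\epsilon$. Player 2's strategy is that of the tuple attaining $\overline V_0$.

**Proof of Proposition 2.** Both players have actions $1,\dots,k$ and observe nothing. The state records the time and Player 2's first action $j$. The rewards are as follows.

- At step 0, the reward is $1$ if $j\ne1$, and $0$ otherwise.
- At step 1, it is $1$ if $j\ne1$ and $a^2\ne1$, and $0$ otherwise.
- At each later step, it is $0$ if $a^2=1$, and $\mathbf 1[a^1=j]-1/k$ otherwise.

From any state, Player 2 holds the return to $0$ by always playing 1. Player 1 secures at least $0$ by playing uniformly. Thus $V^*_\tau\equiv0$.

Let $q=1-1/k$, so that $q^2\ge1/4>\epsilon$. The initial upper vectors at depths 0, 1 and 2 are constant, with values $q+q^2$, $q^2$ and $0$. All initial lower vectors are $0$. Every Lipschitz term lies in $[0,2\lambda']$, and the thresholds at depths 0, 1 and 2 lie in $[\epsilon/2,\epsilon]$.

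The root is expanded. The Lipschitz term of $\underline W_0$ vanishes because there is only one OS at depth 0. So $\underline W_0$ equals the probability that $j\ne1$, and Player 2's unique choice is $j=1$.

At depth 1 the gap is at least $q^2$, so that OS is expanded too. At depth 2 the gap is at most $4\lambda'\le\epsilon/2$, so the trajectory stops.

In the update at depth 1, $\overline W_1$ still contains only its initial tuple, whose strategy is uniform play. Since $j=1$, the immediate reward is $0$, and the new vector has all its components in $[0,2\lambda']$. It enters $\overline W_0$ together with the rule $j=1$.

At the root, this new tuple is worth at most $2\lambda'$ against every action, while the initial one is worth $q+q^2$. The update therefore selects the new tuple alone, and $\overline V_0\in[0,2\lambda']$.

The lower bound stays at $0$. Indeed, its initial tuple remains, and each new lower vector is at most $0$ because Player 2's action 1 has reward $0$. The algorithm stops with correct bounds.

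The returned strategy plays $j=1$ and then plays uniformly. Against it, Player 1 earns $q^2$ at each of the last $H-2$ steps by always playing 1. ∎
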